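# Global Well-posedness of the Time-consistent HJB Equation for Scale-invariant Utility Deviation-Risk Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu, Si and Zheng derived a time-consistent dynamic programming equation for utility deviation-risk portfolio selection, assuming that a strong equilibrium exists. We remove this assumption for utility $x^\alpha/\alpha$, deviation-risk of order $\beta>1$ and risk aversion $\gamma(t,y)x^{\alpha-\beta}$, where $x$ is wealth, $y$ is a nondegenerate diffusion factor, and $\gamma$ and the market coefficients are bounded, nondegenerate and suitably Lipschitz. The market may be incomplete, the portfolio proportions may be confined to any closed convex set, and the horizon is arbitrary. We prove that the Hamilton-Jacobi-Bellman (HJB) system has exactly one classical solution that is homogeneous in wealth with moment factors bounded above and away from zero. The resulting equilibrium is unique among all wealth-independent, possibly path-dependent, proportions with such moment bounds. It satisfies the dynamic programming equation on a step of length $h$ with an error $O(h^2)$, uniformly over admissible deviations. This order is attained in the Black-Scholes model, where consequently no strategy in our class is a strong equilibrium.

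**Keywords:** utility deviation-risk optimization, state dependent risk aversion, incomplete market, control constraint, time-consistent HJB equation, quadratic BSDE system.

**AMS MSC2010:** 49L20, 60H30, 35K58, 91G10

## 1. Introduction

A portfolio criterion that contains a nonlinear function of the expected wealth, or a risk aversion that changes with the state, is time-inconsistent. The game theoretic approach looks for a strategy that the investor has no first order incentive to abandon. Basak and Chabakauri [1] found such a strategy for the mean-variance criterion with constant risk aversion in a factor market. Björk et al. [3] developed the general extended HJB system. Björk, Murgoci and Zhou [4] treated risk aversion inversely proportional to wealth in the Black-Scholes market.

Gu, Si and Zheng [7] combined expected utility with the deviation-risk $E[X^\beta]-(E[X])^\beta$, and allowed control constraints and a risk aversion depending on time, wealth and a factor. Their main result, [7, Theorem 2.3], states that *if a strong equilibrium exists*, then a dynamic programming equation holds exactly, with no auxiliary state variables. This leaves two difficulties. The first is the hypothesis. Strong equilibria were introduced by Huang and Zhou [11], and He and Jiang [8] showed that they do not exist in several standard diffusion models. The second is the solvability of the resulting HJB system. For wealth dependent risk aversion it is solved in [7] only with constant market coefficients, where it reduces to ordinary differential equations. Uniqueness of its solution is listed there as an open question.

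Later work has not, to our knowledge, settled these points in a factor market. Liang, Wang and Xia [16] treat constraints with deterministic coefficients. Wang and Zheng [21] characterize closed-loop equilibria with random coefficients by backward stochastic PDEs. Lei, Pun and Tang [15] prove well-posedness for mean-variance problems in factor markets when the risk aversion does not depend on wealth, and discuss the wealth dependent case as a possible extension. Hu, Jin and Zhou [9, 10] allow random risk premia, but their open-loop perturbations of dollar amounts lead to a different equilibrium.

For related criteria, random coefficients lead to coupled quadratic backward stochastic differential equations (BSDEs). These have been solved under special structure in [17], and for zero correlation or bounded constraint sets in [5]. For general equilibrium HJB equations with controlled diffusion, Lei and Pun [14] prove local well-posedness, and global well-posedness conditional on an a priori estimate. Lü, Ma and Wang [18] prove global well-posedness, with an $O(h^2)$ bound on the gain from deviating. They assume a compact control set, a uniformly elliptic state process, and time-inconsistency caused by the initial time alone. None of these three conditions holds in our model.

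The main contribution of this paper is an unconditional version of [7, Theorem 2.3] for the scale-invariant risk aversion $\gamma(t,y)x^{\alpha-\beta}$. We assume bounded and regular coefficients and a nondegenerate diffusion factor (S1-S4 below). We prove existence and uniqueness of the homogeneous solution of the HJB system, with its moment factors bounded above and away from zero. We prove uniqueness of the equilibrium among wealth-independent proportions with the same moment bounds. We also obtain the dynamic programming equation with the sharp error $O(h^2)$. No smallness condition is placed on the horizon, the correlation, the risk aversion or the constraint set. In particular, the model of [4] is solved with a stochastic factor and with constraints.

The HJB system reduces to a semilinear parabolic system in which the square of the control, a function of all the gradients, enters every equation except the one for the mean. The key step is an a priori bound (Lemma 2.4). The budget constraint shows that, on a short interval, the mean is small compared with the $\beta$-norm of the return whenever the latter becomes large. This makes room for a Lyapunov function that excludes blow-up.

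Several of our tools have precedents. Lyapunov functions and energy arguments across scales for quadratic systems are due to Struwe [19], Bensoussan and Frehse [2] and Xing and Žitković [22]. Uniqueness for small BMO norms goes back to Tevzadze [20]. The use of Lebesgue points to identify equilibria follows [10].

Section 2 formulates the model and proves the main result, Theorem 2.2. Section 3 gives three examples, the last of which shows that the error is sharp. Section 4 concludes. The Appendix contains the proofs of Lemmas 2.3-2.5 and Proposition 3.1.

## 2. Model and Main Results

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\{\mathcal F_t\}$, and write $E_t=E[\,\cdot\,|\mathcal F_t]$. The factor $Y$ takes values in $\mathbb R^k$ and solves
$$dY_t=m(t,Y_t)dt+\nu(t,Y_t)dW_t .$$
Its generator is $\mathcal A=m\cdot\nabla+\frac12\mathrm{tr}(\nu\nu^\top\nabla^2)$. Cash earns the rate $r(t,Y_t)$. There are $n$ stocks with growth rates $\mu(t,Y_t)\in\mathbb R^n$ and volatility matrix $\sigma(t,Y_t)\in\mathbb R^{n\times d}$. Put $\vartheta=\sigma^\top(\sigma\sigma^\top)^{-1}(\mu-r\mathbf 1)$.

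A *strategy* is a progressively measurable process $\pi$ of proportions of wealth, with values in a set $\mathbb K\subset\mathbb R^n$ and a.s. square integrable in time. The dollar amounts are $\theta=X\pi$. With $v=\sigma^\top\pi$, the wealth $X>0$ and the returns $R$ are given by
$$dX_t=X_t[(r+v_t\cdot\vartheta)dt+v_t\cdot dW_t],\qquad R_{t,s}=X_s/X_t. \tag{2.1}$$

The objective of [7], with scale-invariant risk aversion, is
$$E_t\Big[\frac{X_T^\alpha}{\alpha}\Big]-\lambda_t\,\mathcal R[X_T|\mathcal F_t],\qquad \lambda_t=\gamma(t,Y_t)X_t^{\alpha-\beta}, \tag{2.2}$$
where $\mathcal R[X|\mathcal F_t]=E_t[X^\beta]-(E_t[X])^\beta$, $0\ne\alpha\le1$ and $\beta>1$. We treat the more general objective
$$J_t(\pi)=\sum_{i=1}^N\frac{a_i(t,Y_t)}{p_i(1-p_i)}E_t[R_{t,T}^{p_i}]+g\big(t,Y_t,E_t[R_{t,T}]\big). \tag{2.3}$$
The quantity (2.2) equals $X_t^\alpha J_t(\pi)$ for the following choices.

- If $\alpha<1$, take $(p_1,a_1)=(\alpha,1-\alpha)$, $(p_2,a_2)=(\beta,\gamma\beta(\beta-1))$ and $g(t,y,u)=\gamma u^\beta$.
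- If $\alpha=1$, take $(p_1,a_1)=(\beta,\gamma\beta(\beta-1))$ and $g(t,y,u)=u+\gamma u^\beta$.

We call a function $a(t,y)$ a *weight* if it is bounded and, for some constant $L$,
$$|a(t,y)-a(t',y')|\le L\Big(|t-t'|^{1/2}+\frac{|y-y'|}{1+|m(t,y)|}\Big). \tag{2.4}$$
If $m$ is bounded, this just means Lipschitz in $y$ and $\frac12$-Hölder in $t$. We make the following assumptions.

**S1.** The functions $r,\mu,\sigma,m,\nu$ are Lipschitz in $y$ and $\frac12$-Hölder in $t$, uniformly. All but $m$ are bounded. The derivatives $\nabla m$ and $\nabla\nu$ are continuous. The matrices $\sigma\sigma^\top$ and $\nu\nu^\top$ are uniformly positive definite.

**S2.** The set $\mathbb K$ is nonempty, closed and convex.

**S3.** The exponents $p_1<\dots<p_N$ differ from $0$ and $1$, and $p_N=\beta>1$. We set $p_0=1$. The $a_i$ are positive weights bounded away from zero.

**S4.** The function $g$ is measurable and $C^1$ in $u>0$, and $g'=\partial_ug$ satisfies $|g'|\le L(1+u^{\beta-1})$. For $u$ in any compact subset of $(0,\infty)$, $g'$ is Lipschitz in $u$ and satisfies (2.4), uniformly.

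For (2.2), S3 and S4 hold whenever $\gamma$ is a positive weight bounded away from zero. Standard estimates for $Y$ give $E_t|Y_s-E_tY_s|^2\le C(s-t)$ and, for every weight $a$ and every $j\ge2$,
$$E_t\sup_{t\le s\le t+h}|a(s,Y_s)-a(t,Y_t)|^j\le C_jh^{j/2}. \tag{2.5}$$

**Definition 2.1** *A strategy $\pi$ is regular if there is a constant $b$ such that $b^{-1}\le E_t[R_{t,T}^{p_i}]\le b$ for all $t$ and $i=0,\dots,N$. For $w\in\mathbb K$, let $\pi^{t,h,w}$ equal $w$ on $[t,t+h)$ and $\pi$ elsewhere. A regular strategy is an equilibrium if, for all $t<T$ and $w\in\mathbb K$,*
$$h^{-1}\big(J_t(\pi^{t,h,w})-J_t(\pi)\big)^+\to0\quad\text{in probability as }h\downarrow0.$$

**Remark 2.1** Every bounded strategy is regular. A strategy may depend on the whole Brownian path, but the proportions used after a deviation do not react to the change in wealth. This is natural because (2.3) does not depend on the level of wealth. For $\pi_t=\pi(t,Y_t)$ we obtain the closed-loop notion of [7] for the feedback $\theta=x\pi(t,y)$. We perturb by constant proportions rather than constant dollar amounts, so that wealth stays positive.

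We now write down the HJB system. Let $F=(F^0,\dots,F^N)\in(0,\infty)^{N+1}$ and $z=(z^0,\dots,z^N)$ with $z^i\in\mathbb R^d$. Put $\zeta^i=\vartheta F^i+z^i$ and
$$f^i(v)=p_irF^i+p_i\,v\cdot\zeta^i+\tfrac12p_i(p_i-1)|v|^2F^i, \tag{2.6}$$
$$H(v)=v\cdot B-\tfrac12D|v|^2,\qquad B=\sum_{i=1}^N\frac{a_i\zeta^i}{1-p_i}+g'\zeta^0,\qquad D=\sum_{i=1}^Na_iF^i, \tag{2.7}$$
where $g'=g'(t,y,F^0)$. These are related by the identity
$$\sum_{i=1}^N\frac{a_if^i(v)}{p_i(1-p_i)}+g'f^0(v)=H(v)+r\Big(\sum_{i=1}^N\frac{a_iF^i}{1-p_i}+g'F^0\Big). \tag{2.8}$$

The maximizer of $H$ over $K=\sigma^\top\mathbb K$ is the projection $\hat v(t,y,F,z)$ of $B/D$ onto $K$. Write $\hat v=\sigma^\top\hat\pi$ and $\hat f^i=f^i(\hat v)$. The HJB system is
$$\partial_tF^i+\mathcal AF^i+\hat f^i(t,y,F,\nu^\top\nabla F)=0,\qquad F^i(T,\cdot)=1,\qquad i=0,\dots,N. \tag{2.9}$$
A *bounded classical solution* is continuous on $[0,T]\times\mathbb R^k$, is $C^{1,2}$ for $t<T$, and takes values in a compact subset of $(0,\infty)^{N+1}$. No bound on its gradient is required.

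Given such a solution, let the factor start from $y$ at time $t$. Call a strategy $\pi$ on $[t,t+h]$ *admissible* if $E[\sup_{t\le s\le t+h}R_{t,s}^\beta]<\infty$. Define its *gain* by
$$\begin{aligned}\Gamma_h(t,y;\pi)={}&\sum_{i=1}^N\frac{a_i(t,y)}{p_i(1-p_i)}\Big(E[R_{t,t+h}^{p_i}F^i(t+h,Y_{t+h})]-F^i(t,y)\Big)\\&+g\big(t,y,E[R_{t,t+h}F^0(t+h,Y_{t+h})]\big)-g\big(t,y,F^0(t,y)\big).\end{aligned} \tag{2.10}$$
The value $-\infty$ is allowed. Our main result is the following.

**Theorem 2.2** *Assume S1-S4 and let $T>0$ be arbitrary.*

*(i) System (2.9) has exactly one bounded classical solution $F$. Its gradient is bounded, and so is the feedback $\pi^*(t,y)=\hat\pi(t,y,F,\nu^\top\nabla F)$.*

*(ii) For every initial value of the factor, $\pi^*(t,Y_t)$ is an equilibrium, and its moments are $E_t[R_{t,T}^{p_i}]=F^i(t,Y_t)$. Every regular equilibrium equals $\pi^*(t,Y_t)$, $dt\times d\mathbb P$-a.e.*

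*(iii) There are $C,h_0>0$ such that, for all $(t,y)$ and $0<h\le\min(h_0,T-t)$,*
$$0=\Gamma_h(t,y;\pi^*)\le\sup_{\pi\text{ admissible}}\Gamma_h(t,y;\pi)\le Ch^2. \tag{2.11}$$

The proof needs some preparation. Unless stated otherwise, $C$, $c$ and $\kappa$ denote positive constants that depend only on $T$ and the data in S1-S4. They may change from line to line.

Fix $w_0\in\mathbb K$ and let $v_0=\sigma^\top w_0$. Since $H(\hat v)\ge H(v_0)+\frac12D|\hat v-v_0|^2$, we have
$$H(\hat v)\ge\tfrac14D|\hat v|^2-C(D+|B|). \tag{2.12}$$
Projections are nonexpansive. Hence, for $F,\tilde F$ in a compact subset of $(0,\infty)^{N+1}$, with constants depending on that subset,
$$\begin{gathered}|\hat v|\le C(1+|z|),\qquad|\hat f|\le C(1+|z|^2),\\|\hat f(F,z)-\hat f(\tilde F,\tilde z)|\le C\varrho\,\big(|z-\tilde z|+\varrho|F-\tilde F|\big),\qquad\varrho=1+|z|+|\tilde z|.\end{gathered} \tag{2.13}$$
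The variational inequality for $\hat\pi$ shows that it is a locally Lipschitz function of $\sigma B/D$ and $\sigma\sigma^\top$. So $\hat f$ is locally Hölder in all its arguments.

Let the factor start from any point at any time $t_0$, and consider the BSDE system
$$dF^i_s=-f^i(v_s)ds+Z^i_s\cdot dW_s,\qquad F^i_T=1,\qquad i=0,\dots,N, \tag{2.14}$$
where $f^i$ is evaluated at $(s,Y_s,F_s,Z_s)$. A progressively measurable triple $(v,F,Z)$ satisfying (2.14) is a *bounded solution* if two conditions hold. First, $F$ is continuous on $[t_0,T]$ with values in a compact subset of $(0,\infty)^{N+1}$. Second, $v$ and $Z$ are a.s. square integrable on $[t_0,t]$ for each $t<T$. A bounded solution is *consistent* if $v_s=\hat v(s,Y_s,F_s,Z_s)$ a.e. By Itô's formula, a bounded classical solution of (2.9) gives a consistent solution.

Define the BMO norm and the state price density by
$$\|Z\|_*^2=\sup_t\Big\|E_t\int_t^T|Z_s|^2ds\Big\|_\infty,\qquad\xi_{t,s}=\exp\Big(-\int_t^s\big(r+\tfrac12|\vartheta|^2\big)du-\int_t^s\vartheta\cdot dW\Big).$$
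Note that $E_t|\xi_{t,s}-1|^j\le C_j(s-t)^{j/2}$. We use two facts from [12]. If $\|Z\|_*<\infty$, then the stochastic exponential of $\int Z\cdot dW$ is a uniformly integrable martingale, and the energy inequality $E_t(\int_t^T|Z|^2ds)^2\le2\|Z\|_*^4$ holds.

**Lemma 2.3** *For a bounded solution, $\|v\|_*$ is bounded in terms of the upper and lower bounds of $F^N$, and $\|Z\|_*$ in terms of those of $F$. Moreover, for $t\le s$ and with $R$ given by (2.1),*
$$F^i_t=E_t[R_{t,s}^{p_i}F^i_s],\qquad E_t[\xi_{t,s}R_{t,s}]=1. \tag{2.15}$$

**Lemma 2.4** *There is a constant $C$, independent of the initial point, such that every consistent solution satisfies $C^{-1}\le F^i\le C$ for all $i$, and $\|v\|_*+\|Z\|_*\le C$.*

**Lemma 2.5** *There are $C,\kappa>0$ with the following property. Let $(v,F,Z)$ be a consistent solution, $t_0\le t<t_1\le T$ and $0<\eta\le1$. Let $\mathbf c$ be an $\mathcal F_t$-measurable vector. If $t_1-t\le\eta$ and $E_t|F_{t_1}-\mathbf c|\le\eta$, then*
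$$|F_t-\mathbf c|+E_t\int_t^{t_1}|Z_s|^2ds\le C\eta^\kappa .$$

**Proof:** See Appendix for all three lemmas. □

**Proof of Theorem 2.2(i):**

*Step 1: Local existence.* Let $P_{t,s}$ be the transition operators of $Y$. Under S1, the Bismut-Elworthy-Li formula [6] and differentiation of the flow give
$$\|\nabla P_{t,s}\phi\|_\infty\le C(s-t)^{-1/2}\|\phi\|_\infty,\qquad\|\nabla P_{t,s}\phi\|_\infty\le C\|\nabla\phi\|_\infty \tag{2.16}$$
for $\phi\in C_b$ and $\phi\in C_b^1$ respectively. These gradients are continuous in $(t,y)$. Consider the equation
$$F(t)=P_{t,t_1}F(t_1)+\int_t^{t_1}P_{t,s}\hat f\big(s,\cdot,F(s),\nu^\top\nabla F(s)\big)ds. \tag{2.17}$$

Suppose that $F(t_1)\in C^1_b$ has values in $[b^{-1},b]^{N+1}$ and gradient bounded by $b$. Consider the continuous functions on $[t_1-\tau,t_1]\times\mathbb R^k$ with values in $[(2b)^{-1},2b]^{N+1}$ and with a continuous gradient bounded by $(C+1)b$. By (2.13) and (2.16), the right side of (2.17) is a contraction of this set in the norm $\sup(|F|+|\nabla F|)$, for some $\tau=\tau(b)>0$.

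The fixed point solves a linear parabolic equation with a bounded continuous source. The interior $W^{1,2}_p$ estimates [13] show that $F$ and $\nabla F$ are locally Hölder. The source is then locally Hölder, and Schauder theory [13] gives $F\in C^{1,2}$.

Start from $F(T)=\mathbf 1$, and let $[T-\delta,T]$ be the first interval obtained. Continue backwards to a maximal interval $I\subset[0,T]$. By Lemma 2.4, for $t\in I$ and all $y$,
$$C^{-1}\le F^i(t,y)\le C,\qquad E_{t,y}\int_t^T|Z_s|^2ds\le C,$$
where $Z_s=\nu^\top\nabla F(s,Y_s)$. To prove $I=[0,T]$, it remains to bound $\nabla F$ on $I$.

*Step 2: $F(t,\cdot)$ is uniformly continuous, uniformly in $t\in I$.* This is clear for $t\ge T-\delta$. Let $t<T-\delta$, fix $y$, and take a small $\epsilon\in(0,\frac12)$. Put $J=\lceil1/\epsilon\rceil$ and $\tau_j=\min(\epsilon,\delta)\,\epsilon^{2j}$ for $0\le j\le J$.

The intervals $(t+\tau_j,t+\tau_{j-1})$ are disjoint. So one of them, say $(s_1,s_2)$ with index $j$, satisfies
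$$E_{t,y}\int_{s_1}^{s_2}(1+|Z_s|^2)ds\le C\epsilon.$$
Let $\phi=P_{s_1,s_2}F(s_2)$. By (2.17) and (2.13), $E_{t,y}|F(s_1,Y_{s_1})-\phi(Y_{s_1})|\le C\epsilon$. By (2.16), $\|\nabla\phi\|_\infty\le C\tau_{j-1}^{-1/2}$. Hence the constant vector $\mathbf c=\phi(E_{t,y}Y_{s_1})$ satisfies
$$E_{t,y}|F(s_1,Y_{s_1})-\mathbf c|\le C\epsilon+C(\tau_j/\tau_{j-1})^{1/2}\le C\epsilon .$$

Apply (2.16) to the function $|F(s_1,\cdot)-\mathbf c|$. It shows that the same bound holds under $E_{t,y'}$ whenever $|y'-y|\le\epsilon\tau_J^{1/2}$. Lemma 2.5, used at $y$ and at $y'$, gives $|F(t,y)-F(t,y')|\le C\epsilon^\kappa$. The radius $\epsilon\tau_J^{1/2}$ does not depend on $(t,y)$, which proves the claim.

*Step 3: The gradient bound.* Let $\epsilon>0$. By Step 2 and mollification, each $F(s)$, $s\in I$, is the sum of a function bounded by $\epsilon$ and a function with gradient bounded by a constant $C_\epsilon$.

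Fix $t\in I$ and put $G=1+\sup_{s\ge t}\|\nabla F(s)\|_\infty<\infty$. For $s\ge t$ and $\tau>0$, use (2.17) on $[s,\min(s+\tau,T)]$ together with (2.16). Since $F(T)$ is constant, in either case
$$\|\nabla F(s)\|_\infty\le C\epsilon\tau^{-1/2}+CC_\epsilon+C\tau^{1/2}G^2 .$$
The choice $\tau=\epsilon/G^2$ gives $G\le1+CC_\epsilon+2C\sqrt\epsilon\,G$. For small $\epsilon$ this bounds $G$ independently of $t$. Hence $I=[0,T]$ and $\nabla F$ is bounded. By (2.13), so is $\pi^*$.

*Step 4: Uniqueness.* We prove the stronger statement that *every consistent solution $(\tilde v,\tilde F,\tilde Z)$ of (2.14) equals the one obtained from $F$.* Write the latter as $(v,F,Z)$.

Suppose $\tilde F_{t_1}=F(t_1,Y_{t_1})$, and work on $[t_1-\tau,t_1]\cap[t_0,T]$, with $\|\cdot\|_*$ taken over this interval. For $t$ in the interval, the vector $\mathbf c=F(t_1,E_tY_{t_1})$ satisfies $E_t|\tilde F_{t_1}-\mathbf c|\le C\sqrt\tau$. Lemma 2.5 and the boundedness of $Z$ show that $\varrho=1+|Z|+|\tilde Z|$ satisfies $\|\varrho\|_*\le\epsilon:=C\tau^\kappa$. Put
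$$\Theta=\sup_t\Big\|E_t\int_t^{t_1}|\hat f(F_s,Z_s)-\hat f(\tilde F_s,\tilde Z_s)|ds\Big\|_\infty<\infty.$$

Then $|F-\tilde F|\le\Theta$, and Itô's formula for $|F-\tilde F|^2$ gives $\|Z-\tilde Z\|_*^2\le2\Theta^2$. By (2.13) and the Cauchy-Schwarz inequality, $\Theta\le C\epsilon(\sqrt2+\epsilon)\Theta$. So $\Theta=0$ if $\tau$ is below a fixed constant. Backward induction from $t_1=T$ proves the statement, and with it the uniqueness in (i). □

**Proof of Theorem 2.2(iii):** Let $v^*=\sigma^\top\pi^*$ and let $R^*_s$ be the return of $\pi^*$ on $[t,s]$. The processes $Q^i_s=(R_s^*)^{p_i}F^i(s,Y_s)$ are martingales, so $\Gamma_h(t,y;\pi^*)=0$. Since $v^*$ is bounded, $Q^i$ and $1/Q^i$ have bounded moments of all orders.

*Step 1: An exact expansion.* For an admissible $\pi$ put $q_s=R_{t,s}/R_s^*$. Then
$$dq_s=q_s(v_s-v_s^*)\cdot\big(dW_s+(\vartheta-v_s^*)ds\big),$$
and $E[\sup_sq_s^b]<\infty$ for $1\le b<\beta$. A process written without a time index is evaluated at $t+h$ in the expectations below. Put $\bar a_i=a_i(t,y)$, $\bar g=g'(t,y,F^0(t,y))$ and
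$$\phi_p(q)=\frac{q^p-1-p(q-1)}{p(p-1)}\ge0,\qquad\Xi_s=\sum_{i=1}^N\frac{\bar a_iQ^i_s}{1-p_i}+\bar gQ_s^0 .$$
Then (2.10) becomes
$$\Gamma_h=E[\Xi(q-1)]-\sum_{i=1}^N\bar a_iE[Q^i\phi_{p_i}(q)]+\mathrm{rem}. \tag{2.18}$$
Here $\mathrm{rem}$ is the remainder in the first order Taylor expansion of $g(t,y,\cdot)$ at $F^0(t,y)$, with increment $\Delta=E[Q^0(q-1)]$.

*Step 2: Dual processes.* If a process $A$ solves
$$dA_s=\big[\chi_s-(\vartheta-v_s^*)A_s\big]\cdot dW_s, \tag{2.19}$$
then $qA$ has drift $q_s(v_s-v^*_s)\cdot\chi_s$. By Itô's formula, $\Xi$ solves (2.19) with $\chi$ equal to
$$\tilde\chi_s=\sum_{i=1}^N\bar a_i(R_s^*)^{p_i}\Big(\frac{\zeta_s^i}{1-p_i}-F^i_sv_s^*\Big)+\bar gR_s^*\zeta_s^0 .$$

Let $\hat\Xi$ solve (2.19) with $\hat\Xi_t=\Xi_t$ and with the bounded process $\hat\chi_s=B_s-D_sv^*_s$. The projection property gives $(v_s-v_s^*)\cdot\hat\chi_s\le0$. Thus $q\hat\Xi$ is a local supermartingale with an integrable supremum, and
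$$E[\hat\Xi(q-1)]\le0.$$

The process $\hat\chi$ is obtained from $\tilde\chi$ by replacing $R^*_s$ by $1$ and $\bar a_i,\bar g$ by their current values. Also $F^0(s,Y_s)$ is an Itô process with bounded coefficients. So (2.5) and S4 give $\|\tilde\chi_s-\hat\chi_s\|_j\le C_j\sqrt h$ for every $j$. The Burkholder-Davis-Gundy and Grönwall inequalities then yield $\|\Xi_{t+h}-\hat\Xi_{t+h}\|_j\le C_jh$.

In the same way, let $\hat Q$ solve (2.19) with $\chi=0$ and $\hat Q_t=Q^0_t$. Then $E[\hat Q(q-1)]=0$ and $\|Q^0_{t+h}-\hat Q_{t+h}\|_j\le C_j\sqrt h$.

*Step 3: Absorbing the errors.* Let $\psi(x)=x^2$ for $0\le x\le1$ and $\psi(x)=x^\beta$ for $x\ge1$. Put $b=\min(\beta,2)$ and $\Phi=E[Q^N\psi(|q-1|)]<\infty$. We have $\phi_\beta(q)\ge c\,\psi(|q-1|)$ for all $q>0$.

For $j=2b/(b-1)$ and any random variable $\varepsilon$,
$$E\big[|\varepsilon|\,|q-1|\big]\le C\|\varepsilon\|_j\,\psi^{-1}(\Phi). \tag{2.20}$$
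To see this, use Hölder's inequality and the moments of $1/Q^N$. The contribution of $\{|q-1|\le1\}$ is at most $C\|\varepsilon\|_j\min(\Phi^{1/2},1)$. The contribution of the complement is at most $C\|\varepsilon\|_j\min(\Phi^{1/b},\Phi^{1/\beta})$. Both minima are at most $\psi^{-1}(\Phi)$.

Step 2 and (2.20) give $E[\Xi(q-1)]\le Ch\,\psi^{-1}(\Phi)$ and $|\Delta|\le C\sqrt h\,\psi^{-1}(\Phi)$. By S4 and the bounds on $F^0$, we have $|\mathrm{rem}|\le C\psi(|\Delta|)$. Since $\psi(\ell x)\le\ell^b\psi(x)$ for $0\le\ell\le1$, it follows that $|\mathrm{rem}|\le Ch^{b/2}\Phi$ for small $h$. Therefore, for small $h$,
$$\Gamma_h\le Ch\,\psi^{-1}(\Phi)-c\Phi .$$
If $\Phi\le1$, the right side is at most a constant times $h^2$. If $\Phi\ge1$, then $\psi^{-1}(\Phi)\le\Phi$ and the right side is negative for small $h$. □

**Proof of Theorem 2.2(ii):** The strategy $\pi^*$ is bounded, hence regular, and (2.15) identifies its moments. By the Markov property, the gain from switching to $w$ on $[t,t+h)$ is $\Gamma_h(t,Y_t;w)$. By (iii) this is at most $Ch^2$, so $\pi^*$ is an equilibrium.

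Conversely, let $\tilde\pi$ be a regular equilibrium with wealth $\tilde X$. Put $\tilde v=\sigma^\top\tilde\pi$ and $\tilde F^i_t=\tilde X_t^{-p_i}E_t[\tilde X_T^{p_i}]$. Martingale representation and Itô's formula give a process $\tilde Z$ such that $(\tilde v,\tilde F,\tilde Z)$ is a bounded solution of (2.14). By Lemma 2.3, $\|\tilde v\|_*$ and $\|\tilde Z\|_*$ are finite.

Fix $w\in\mathbb K$ and let $X^w$ be the wealth of the constant strategy $w$. The process $(X^w)^{p_i}\tilde F^i$ has drift $(X^w_s)^{p_i}\Delta^i_s$, where
$$\Delta_s^i=f^i(\sigma^\top w)-f^i(\tilde v_s)$$
is evaluated at $(s,Y_s,\tilde F_s,\tilde Z_s)$. The moments of $X^w$ and the energy inequality show that this drift is in $L^1(ds\times d\mathbb P)$, and that the local martingale part is a martingale. By Lebesgue's differentiation theorem for $L^1(\Omega)$-valued functions, for a.e. $t$,
$$h^{-1}\Big(E_t\big[(X^w_{t+h}/X^w_t)^{p_i}\tilde F^i_{t+h}\big]-\tilde F_t^i\Big)\to\Delta^i_t\quad\text{in probability}.$$

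The conditional expectations on the left are the moments of $\tilde\pi^{t,h,w}$. So, by (2.8),
$$h^{-1}\big(J_t(\tilde\pi^{t,h,w})-J_t(\tilde\pi)\big)\to H(\sigma^\top w)-H(\tilde v_t)\quad\text{in probability}.$$
The limit is nonpositive by Definition 2.1. Letting $w$ run through a countable dense subset of $\mathbb K$, we find that $\tilde v_t$ maximizes $H$ a.e. Thus the solution is consistent, and Step 4 of the proof of (i) gives $\tilde\pi_t=\pi^*(t,Y_t)$ a.e. □

We now return to the variables of [7]. For the objective (2.2), let $F^{[p]}$ be the component of $F$ with exponent $p$, and put
$$M=\frac{x^\alpha}{\alpha}F^{[\alpha]},\qquad U=xF^{[1]},\qquad V=x^\beta\big(F^{[\beta]}-(F^{[1]})^\beta\big). \tag{2.21}$$
Let $\mathcal L^\theta$ be $\partial_t$ plus the generator of $(X,Y)$ under the dollar amounts $\theta$. For a function $\varphi$, write $\Delta\varphi=\varphi(t+h,X_{t+h},Y_{t+h})-\varphi(t,x,y)$.

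**Corollary 2.6** *Assume S1 and S2. Let $0\neq\alpha\le1<\beta$ and $\lambda=\gamma(t,y)x^{\alpha-\beta}$, where $\gamma$ is a positive weight bounded away from zero. Consider the time-consistent HJB system*
$$0=\max_{\theta\in x\mathbb K}\Big\{\mathcal L^\theta M-\lambda\mathcal L^\theta V-\tfrac12\beta(\beta-1)\lambda U^{\beta-2}\big|\sigma^\top\theta\,\partial_xU+\nu^\top\nabla_yU\big|^2\Big\},\qquad\mathcal L^{\theta^*}M=\mathcal L^{\theta^*}U=0,$$
*where $\theta^*$ is the maximizer and $(M,U,V)=(x^\alpha/\alpha,x,0)$ at time $T$. It has exactly one classical solution of the form (2.21) with the $F^{[p]}$ bounded above and away from zero. For this solution $\theta^*=x\pi^*(t,y)$ and, for $0<h\le\min(h_0,T-t)$,*
$$0\le\sup_{\pi\text{ admissible}}\Big\{E[\Delta M]-\lambda E[\Delta V]-\lambda\mathcal R[U+\Delta U]\Big\}\le Cx^\alpha h^2. \tag{2.22}$$

**Proof:** By the chain rule, the expression in the braces of the HJB equation equals
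$$\mathcal L^\theta M-\lambda\mathcal L^\theta(V+U^\beta)+\lambda\beta U^{\beta-1}\mathcal L^\theta U.$$
For $\theta=x\pi$ we have $\mathcal L^\theta(x^{p_i}F^i)=x^{p_i}\big(\partial_tF^i+\mathcal AF^i+f^i(\sigma^\top\pi)\big)$. By (2.8), the expression is therefore $x^\alpha H(\sigma^\top\pi)$ plus terms that do not involve $\pi$. So the system is equivalent to (2.9). Expanding $\mathcal R$ shows that the expression in the braces of (2.22) is $x^\alpha\Gamma_h(t,y;\pi)$. Now apply Theorem 2.2. □

**Remark 2.2** The conclusion of [7, Theorem 2.3] is that the supremum in (2.22) is zero, provided that a strong equilibrium exists. Corollary 2.6 needs no such proviso. After division by $h$, (2.22) has the same limit as that equation. Proposition 3.1 below shows that the bound $Cx^\alpha h^2$ cannot be replaced by $o(h^2)$.

## 3. Examples

### 3.1 Wealth and volatility dependent risk aversion

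Take a constant interest rate, one stock and a mean reverting factor:
$$\frac{dS_t}{S_t}=\mu(Y_t)dt+\sigma(Y_t)dW^1_t,\qquad dY_t=k_0(\bar y-Y_t)dt+\nu_0\big(\rho\,dW^1_t+\sqrt{1-\rho^2}\,dW^2_t\big).$$
Here $\nu_0>0$, $|\rho|\le1$, the functions $\mu$ and $\sigma$ are bounded and Lipschitz, and $\inf\sigma>0$. Let $\gamma\in C^1(\mathbb R)$ be bounded, with $\inf\gamma>0$ and $(1+|y|)|\gamma'(y)|$ bounded. Let $\mathbb K$ be any closed interval, for instance $\mathbb R$, $[0,\infty)$ or $[0,1]$.

Then S1-S4 hold. The unique regular equilibrium for (2.2) is the projection onto $\mathbb K$ of
$$\frac{\mathcal DF^{[\alpha]}-\gamma\beta\big(\mathcal DF^{[\beta]}-(F^{[1]})^{\beta-1}\mathcal DF^{[1]}\big)}{(1-\alpha)F^{[\alpha]}+\gamma\beta(\beta-1)F^{[\beta]}},\qquad\mathcal D=\frac{\mu-r}{\sigma^2}+\frac{\rho\nu_0}{\sigma}\partial_y .$$
The terms containing $\partial_y$ are the hedging demand. For $\alpha=1$ and $\beta=2$ this is the problem of [4] with stochastic volatility and constraints, for every correlation and horizon. With constant coefficients we recover the formulas of [7, Theorems 3.2 and 3.6].

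### 3.2 Utility depending on the initial state

It is asked in [7, Remark 2.4] whether the utility may depend on the initial state without doubling the state variables. Theorem 2.2 gives an affirmative answer for the following class. Replace $X_T^\alpha/\alpha$ in (2.2) by the finite sum
$$\sum_jb_j(t,Y_t)\,X_t^{\alpha-\alpha_j}\,\frac{X_T^{\alpha_j}}{\alpha_j},$$
where the $\alpha_j<1$ are distinct and nonzero, and the $b_j$ are positive weights bounded away from zero. After division by $X_t^\alpha$, the objective has the form (2.3) with $a_j=(1-\alpha_j)b_j$. Each power adds one equation to (2.9), and the independent variables remain $(t,y)$.

### 3.3 Failure of the exact dynamic programming equation

Call a regular strategy a *strong equilibrium* if, for each $t<T$ and all small $h$, no admissible change on $[t,t+h]$ increases $J_t$ with positive probability. The next result is a quantitative form, for the model of [7, Section 3.2], of the phenomenon found by He and Jiang [8].

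**Proposition 3.1** *Consider (2.2) with one stock, $\mathbb K=\mathbb R$, and constants $r$, $\mu\ne r$, $\sigma>0$ and $\gamma>0$. There is $t_*<T$ such that, for every $t\in(t_*,T)$,*
$$\liminf_{h\downarrow0}\;h^{-2}\sup_\pi\Gamma_h(t,y;\pi)>0,$$
*even if the supremum is restricted to proportions that are bounded feedback functions of time and wealth. Consequently no regular strategy is a strong equilibrium.*

**Proof:** See Appendix. □

## 4. Conclusions

For scale-invariant preferences, bounded regular coefficients and a nondegenerate diffusion factor, we have replaced the conditional dynamic programming equation of [7] by an existence and uniqueness theorem with a sharp error bound.

Our class of models is smaller than the one in which [7, Theorem 2.3] is stated. We do not treat general risk aversion $\lambda(t,x,y)$, factors with jumps, or unbounded market coefficients such as those of the Heston model. Our uniqueness results do not exclude HJB solutions that are not homogeneous in wealth, or equilibria whose proportions react to wealth. These questions are left for further work.

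## 5. Appendix

### 5.1 Proof of Lemma 2.3

Since $\beta>1$, there are constants $c,C_0>0$, depending on the bounds of $F^N$, such that
$$f^N(v)\ge c|v|^2-C_0(1+|Z^N|^2).$$
The bounded process $\exp(-2C_0F^N)$ therefore has drift at least $2C_0\exp(-2C_0F^N)(c|v|^2-C_0)$. Localization and monotone convergence give the bound on $\|v\|_*$.

The bounded process $(F^i)^2$ has drift $|Z^i|^2-2F^if^i(v)\ge\frac12|Z^i|^2-C(1+|v|^2)$, with $C$ depending on the bounds of $F$. This gives the bound on $\|Z\|_*$.

By Itô's formula, $R_{t,s}^{p_i}F^i_s/F^i_t$ is the stochastic exponential of $\int(p_iv+Z^i/F^i)\cdot dW$, and $\xi_{t,s}R_{t,s}$ is that of $\int(v-\vartheta)\cdot dW$. Both integrands have finite BMO norm, and (2.15) follows. □

### 5.2 Proof of Lemma 2.4

Put $\beta'=\beta/(\beta-1)$ and $\Sigma=F^1+\dots+F^N$. By (2.15) with $s=T$, and the Hölder and Jensen inequalities,
$$F^N\ge c_0>0,\qquad F^i\le(F^N)^{p_i/\beta}\quad\text{if }0<p_i\le1, \tag{5.1}$$
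where $c_0$ depends only on the data.

We shall find constants $A>1$ and $\tau>0$, depending only on the data, such that for every $t_1$,
$$\Lambda:=\sup_{s\in[t_1-\tau,t_1]\cap[t_0,T]}\|\Sigma_s\|_\infty\le A\,\|\Sigma_{t_1}\|_\infty. \tag{5.2}$$
Suppose that (5.2) fails. Then $\Lambda>Ac_0$, so $\Lambda$ is large when $A$ is. In particular we may assume $\Lambda\ge1$. Normalize by
$$u=\frac{F^0}{\Lambda^{1/\beta}},\qquad z=\frac{Z^0}{\Lambda^{1/\beta}},\qquad\bar F=\frac{(F^1,\dots,F^N)}{\Lambda},\qquad\bar Z=\frac{(Z^1,\dots,Z^N)}{\Lambda}.$$
On the interval in (5.2) we have $u\le1$ and $|\bar F|\le1$. By S4, we also have $|g'|\Lambda^{1/\beta-1}\le C$ there.

*Step 1: The normalized mean is small.* For $s$ in the interval, write $R=R_{s,t_1}$ and $\xi=\xi_{s,t_1}$. By (2.15), (5.1) and Hölder's inequality,
$$F^0_s=E_s[\xi RF^0_{t_1}]+E_s[(1-\xi)RF^0_{t_1}]\le\|\Sigma_{t_1}\|_\infty^{1/\beta}+C\sqrt\tau\,\big(E_s[R^\beta F^N_{t_1}]\big)^{1/\beta}.$$
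The last conditional expectation equals $F^N_s\le\Lambda$. Hence
$$u_s\le A^{-1/\beta}+C\sqrt\tau. \tag{5.3}$$

*Step 2: Localization.* Choose $t$ in the interval such that $\Omega_0=\{\Sigma_t>\Lambda/2\}$ has positive probability. Freeze the weights at time $t$ and set
$$G_s=\frac1\Lambda\sum_{i=1}^N\frac{a_i(t,Y_t)}{p_i(p_i-1)}F^i_s,\qquad s\ge t .$$
Only the terms with $0<p_i<1$ are negative, and by (5.1) they grow sublinearly in $\Sigma$. So there are $0<c_1\le C_1$ such that $|G|\le C_1\Sigma/\Lambda$ always, and $G\ge c_1\Sigma/\Lambda$ whenever $\Sigma$ exceeds a fixed constant. For large $A$ we get $G_t\ge c_1/2$ on $\Omega_0$.

Let $\ell=c_1/(8C_1)$ and $\omega\in(0,1]$. Let $\varsigma$ be the first time $s\ge t$ at which
$$\Sigma_s\le\ell\Lambda\qquad\text{or}\qquad\max_i|a_i(s,Y_s)-a_i(t,Y_t)|\ge\omega .$$
If $A\ge1/\ell$, then $\varsigma\le t_1$. By (2.5), the second alternative occurs with conditional probability at most $C\tau/\omega^2$. Hence
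$$E_tG_\varsigma\le c_1/8+C\tau/\omega^2. \tag{5.4}$$

*Step 3: A Lyapunov function.* We work on $\Omega_0$ and on $[t,\varsigma]$, where $c\ell\le D/\Lambda\le C$ and $|B|/\Lambda\le C(1+|\bar Z|+|z|)$.

The drift of $G$ is $\Lambda^{-1}\sum_{i\ge1}a_i(t,Y_t)f^i(v)/(p_i(1-p_i))$. Replacing the frozen weights by the current ones costs at most $C\omega(1+|v|^2+|\bar Z|^2)$. By (2.8), the resulting expression is
$$\frac1\Lambda\Big(H(v)-g'\,v\cdot\zeta^0+r\sum_{i=1}^N\frac{a_iF^i}{1-p_i}\Big).$$
Here $|g'v\cdot\zeta^0|/\Lambda\le C|v|(1+|z|)$. Use (2.12) and Young's inequality for $G$, and Itô's formula for $u^2$ and $|\bar F|^2$. We obtain constants $c_2,C_2>0$, independent of $A$, $\tau$ and $\omega$, such that
$$\begin{aligned}\text{drift of }G&\ \ge\ c_2|v|^2-C_2(1+|\bar Z|+|z|^2)-C_2\omega(|v|^2+|\bar Z|^2),\\\text{drift of }u^2&\ \ge\ \tfrac12|z|^2-C_2u^2(1+|v|^2),\\\text{drift of }|\bar F|^2&\ \ge\ \tfrac12|\bar Z|^2-C_2(1+|v|^2).\end{aligned}$$

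Choose $\epsilon,\eta>0$ and then $\omega$ so small that
$$\epsilon\le\frac{c_1}8,\qquad2C_2\eta^2\le\frac{c_1}8,\qquad C_2\omega\le\frac\epsilon4,\qquad C_2\epsilon+2C_2^2\eta^2+C_2\omega\le c_2 .$$
By (5.3), $u\le\eta$ if $A$ is large and $\tau$ is small. The process
$$\Phi=G+2C_2u^2+\epsilon|\bar F|^2$$
then has drift at least $\frac\epsilon4|\bar Z|^2-C_2|\bar Z|-C\ge-C_3$. Its local martingale part is a martingale by Lemma 2.3. With (5.4), we get on $\Omega_0$
$$\frac{c_1}2\le\Phi_t\le E_t\Phi_\varsigma+C_3\tau\le\frac{3c_1}8+\frac{C\tau}{\omega^2}+C_3\tau .$$
This is false for small $\tau$, which proves (5.2).

*Step 4: Conclusion.* Iterating (5.2) from $\Sigma_T=N$ gives $\Sigma\le NA^{\lceil T/\tau\rceil}$. By (5.1), all the $F^i$ are bounded above by a constant, and $F^N\ge c_0$. Lemma 2.3 now gives $\|v\|_*\le C$, and hence $|E_t\log R_{t,T}|\le C$. By Jensen's inequality,
$$F^i_t\ge\exp(p_iE_t\log R_{t,T})\ge c.$$
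A second use of Lemma 2.3 gives $\|Z\|_*\le C$. □

### 5.3 Proof of Lemma 2.5

We use the bounds of Lemma 2.4 throughout. They imply $|\mathbf c|\le C$.

*Step 1: The mean and the weights hardly move.* For $s\in[t,t_1]$ put $e_s=E_s|F_{t_1}-\mathbf c|$. This is a bounded martingale with $e_t\le\eta$. By (2.15), $E_sR_{s,t_1}^\beta\le C$ and
$$|E_sR_{s,t_1}-1|=\big|E_s[(1-\xi_{s,t_1})R_{s,t_1}]\big|\le C\sqrt\eta.$$
Write $F^i_{t_1}=\mathbf c^i+(F^i_{t_1}-\mathbf c^i)$ and use Hölder's inequality. For every $i$,
$$\big|E_s[(R_{s,t_1}-1)F^i_{t_1}]\big|\le C\big(\sqrt\eta+e_s^{1/\beta'}\big). \tag{5.5}$$

For $i=0$, this and (2.15) give $|F^0_s-\mathbf c^0|\le C(\sqrt\eta+e_s^{1/\beta'})$. Doob's inequality gives $E_t\sup_se_s^2\le C\eta$. Hence $E_t\sup_s|F^0_s-F^0_t|^2\le C\eta^\kappa$.

Put $\bar a_i=a_i(t,Y_t)$, $\bar g=g'(t,Y_t,F^0_t)$ and
$$\omega=\sup_{t\le s\le t_1}\Big(\sum_{i=1}^N|a_i(s,Y_s)-\bar a_i|+|g'(s,Y_s,F^0_s)-\bar g|\Big).$$
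By (2.5) and S4, $E_t\omega^2\le C\eta^\kappa$.

*Step 2: The control is small.* Let
$$\Psi_s=\sum_{i=1}^N\frac{\bar a_iF^i_s}{p_i(p_i-1)}-\bar gF^0_s .$$
By (2.8) and (2.12), its drift is at least $c|v|^2-C(1+|Z|)-C\omega(1+|v|^2+|Z|^2)$. The Cauchy-Schwarz and energy inequalities give
$$c\,E_t\int_t^{t_1}|v_s|^2ds\le E_t\Psi_{t_1}-\Psi_t+C\eta^\kappa. \tag{5.6}$$

For $p\neq0,1$ and $R>0$, convexity gives $\frac{R^p-1}{p(p-1)}\ge\frac{R-1}{p-1}$. Together with (2.15) and (5.5), this yields
$$\frac{F^i_t-E_tF^i_{t_1}}{p_i(p_i-1)}\ge\frac{E_t[(R_{t,t_1}-1)F^i_{t_1}]}{p_i-1}\ge-C\eta^\kappa,\qquad i\ge1.$$
Also $|F^0_t-E_tF^0_{t_1}|\le C\eta^\kappa$ by (5.5). Thus $E_t\Psi_{t_1}-\Psi_t\le C\eta^\kappa$, and (5.6) gives $E_t\int_t^{t_1}|v_s|^2ds\le C\eta^\kappa$.

*Step 3: Conclusion.* By (2.6), $|f^i(v)|\le C(1+|v|^2+|v||Z|)$. Step 2 and the bound on $\|Z\|_*$ give
$$E_t\int_t^{t_1}|f^i(v_s)|ds\le C\eta^\kappa.$$
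Taking conditional expectations in (2.14) yields $|F_t-\mathbf c|\le C\eta^\kappa$. Itô's formula for $|F-\mathbf c|^2$ yields $E_t\int_t^{t_1}|Z_s|^2ds\le C\eta^\kappa$. □

### 5.4 Proof of Proposition 3.1

Take $Y=W$ as a dummy factor. By uniqueness, $F$ does not depend on $y$. So $Z=0$, and $F$ and $v^*$ are Lipschitz functions of time.

We use the notation of the proof of Theorem 2.2(iii). Since there is no constraint, $\hat\chi=0$. For $|\epsilon|\le1$, consider the bounded feedback deviation
$$v_s=v^*_s+\epsilon\tanh(\log R_{t,s}),\qquad t\le s\le t+h .$$
The following expansions hold in every $L^j$, uniformly in $\epsilon$:
$$v_s-v_s^*=\epsilon\big[v^*_t(W_s-W_t)+O(h)\big],\qquad q_s-1=O(|\epsilon|h),$$
$$\tilde\chi_s=\tilde\chi_s-\hat\chi_s=k_t\,v_t^*(W_s-W_t)+O(h),$$
where
$$k_t=\sum_{i=1}^Na_ip_iF^i(t)\Big(\frac\vartheta{1-p_i}-v^*_t\Big)+g'(F^0(t))F^0(t)\,\vartheta .$$

By (2.19),
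$$E[\Xi(q-1)]=E\int_t^{t+h}q_s(v_s-v_s^*)\tilde\chi_s\,ds=\tfrac12\epsilon k_t(v^*_t)^2h^2+O(h^{5/2}).$$
Since $q$ and $1/q$ have bounded moments of all orders, $E[Q^i\phi_{p_i}(q)]\le C\epsilon^2h^2$. Since $g$ is convex, $\mathrm{rem}\ge0$. So (2.18) gives
$$\liminf_{h\downarrow0}h^{-2}\Gamma_h\ge\tfrac12\epsilon k_t(v_t^*)^2-C\epsilon^2. \tag{5.7}$$

At time $T$ all the $F^i$ equal $1$, and a direct computation gives
$$v_T^*=\frac{\vartheta}{1-\alpha+\gamma\beta(\beta-1)},\qquad k_T=-\gamma\beta(\beta-1)\big[\vartheta+(\beta-\alpha)v_T^*\big].$$
Both are nonzero because $\vartheta\ne0$. By continuity, $k_t(v_t^*)^2\ne0$ for $t$ near $T$. A small $\epsilon$ with the sign of $k_t$ makes the right side of (5.7) positive, which proves the first assertion.

A regular strong equilibrium is an equilibrium, so by Theorem 2.2(ii) it equals $\pi^*$ a.e. We have just shown that $\pi^*$ is not strong. □
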